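# Bounded Random Features That Suit Every Distribution: Construction and Limits for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best feature counts of Rudi and Rosasco need random features that are bounded by a constant $\kappa$ and compatible with the data distribution. We study how far these two properties can coexist for the Gaussian kernel when the features are chosen before the distribution. We construct features, computed by a short sequence of rotations, that attain the feature count of problem dependent sampling for every distribution in every dimension, with $\kappa=O(\log n)$. We then prove a lower bound for all feature maps. In high dimension, at regularization $\lambda$, compatibility fails for some distribution with probability at least $\lambda^{\kappa^2-1+o(1)}$. Our features show that the exponent $\kappa^2-1$ is optimal whenever $\kappa^2$ is an even integer. Random Fourier features are the case $\kappa^2=2$.

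## 1 Introduction

Random features [1] replace a kernel by an average of $M$ random rank one kernels. Rudi and Rosasco [2] bounded the number $M$ that preserves the learning rates of kernel ridge regression. For a target in the reproducing kernel Hilbert space and regularization $\lambda$, about $1/\lambda$ bounded features are always enough. If the features are also *compatible* with the input distribution, the count drops to about the effective dimension $\mathcal N(\lambda)$, which can be far smaller.

In [2], compatible features are obtained by sampling from leverage scores [3], which depend on the unknown distribution. The authors suggest that the larger count may be the price of sampling independently of the data. However, a kernel has many representations by random features, and they are not all reweightings of one another. This leads to our question: *how compatible with all distributions at once can a single bounded feature map be?*

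We study this question for the Gaussian kernel on $\mathbb R^D$. We introduce a family of exactly unbiased features, with sup-norm $\kappa=\sqrt W$ for an even integer $W$. For $W$ of order $\log^2 n$, they give the problem dependent count of [2] for every distribution, whatever its dimension or radius. For fixed $W$, they satisfy the compatibility condition outside an event of probability $\lambda^{\Theta(\kappa^2)}$. We then show that no feature map can make this event much rarer, and we identify the constant in the exponent.

Section 2 recalls the setting and defines the features. Section 3 states and discusses the results. The proofs are in the appendix.

## 2 Ridge regression with bounded random features

**Random features and ridge regression.** Unless stated otherwise, $K(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^D$. A *feature map* is a measurable real function $\psi(x,\omega)$, continuous in $x$, together with a probability measure $\pi$ such that
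$$K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega).$$
It is *$\kappa$-bounded* if $|\psi|\le\kappa$. We write $\psi_\omega=\psi(\cdot,\omega)$.

Draw $\omega_1,\dots,\omega_M$ independently from $\pi$ and let $\phi(x)=M^{-1/2}(\psi(x,\omega_j))_{j\le M}$. Given $n$ independent samples from a distribution $\rho$, the estimator is $\widehat f_{\lambda,M}=\phi^\top\widehat w$, where
$$\widehat w=\operatorname*{argmin}_w\ \frac1n\sum_{i=1}^n\big(y_i-\phi(x_i)^\top w\big)^2+\lambda\|w\|^2 .$$
Its excess risk is $\|\widehat f_{\lambda,M}-f_\rho\|^2$. Here $f_\rho(x)=\mathbb E[y\mid x]$, and norms of functions are taken in $L^2(\rho_X)$.

**Compatibility.** Let $L=\mathbb E\,\psi_\omega\otimes\psi_\omega$ be the integral operator of $K$ on $L^2(\rho_X)$. It has trace one. For an operator $A$, write $A_\lambda=A+\lambda I$. The leverage of a feature and the effective dimension are
$$\ell_\lambda(\omega)=\|L_\lambda^{-1/2}\psi_\omega\|^2,\qquad \mathcal N(\lambda)=\operatorname{Tr}(L_\lambda^{-1}L)=\mathbb E\,\ell_\lambda .$$
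We set $d_\lambda=\max\{1,\mathcal N(\lambda)\}$. The capacity condition is
$$\mathcal N(t)\le Q^2t^{-\gamma}\qquad\text{for all }t>0. \tag{1}$$
The compatibility condition of [2] is $\sup_\omega\ell_\lambda(\omega)\le F\lambda^{-\alpha}$. Boundedness gives it with $\alpha=1$, and sampling from leverage scores gives it with $\alpha=\gamma$.

**Rotation features.** Fix an even *width* $W\ge2$ and a *depth* $k\ge1$. For a uniformly random permutation $\sigma$ of $\{1,\dots,W\}$, let
$$J=\sum_{i=1}^{W/2}\big(e_{\sigma(2i)}e_{\sigma(2i-1)}^\top-e_{\sigma(2i-1)}e_{\sigma(2i)}^\top\big).$$
Then $J^\top=-J$ and $J^2=-I$. The matrix $e^{tJ}=(\cos t)I+(\sin t)J$ pairs the coordinates at random and rotates each pair by the angle $t$.

**Definition 1.** Let $J_1,\dots,J_k$ be copies of $J$. Let $z_1,\dots,z_k$ be centered Gaussian vectors with covariance $I_D/k$, and let $u$ be uniform on the unit sphere of $\mathbb R^W$. All are independent, and together they form $\omega$. The *rotation feature* is
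$$\psi(x,\omega)=\sqrt W\ u^\top e^{\langle z_k,x\rangle J_k}\cdots e^{\langle z_1,x\rangle J_1}e_1 .$$

This is a $\sqrt W$-bounded feature map for $K$ (Lemma 1). One evaluation takes $O(k(D+W))$ operations. For $W=2$ the rotations commute, and we recover the Fourier feature $\sqrt2\cos(\langle\xi,x\rangle+b)$.

## 3 Main Results

We first let $\kappa$ grow logarithmically with $n$. We then keep $\kappa$ fixed and give upper and lower bounds.

### 3.1 Data-independent features attain the problem dependent count

**Theorem 1.** *There are absolute constants $c_0,c_1$ for which the following holds. Assume $|y|\le1$ and $f_\rho=L^rg$, where $r\in[1/2,1]$, $\|g\|\le R$ and $R\ge1$. Use rotation features with $k=\lceil\log^2n\rceil$ and $W=2k$, where $n\ge3$. If*
$$c_0\frac{\log^3n}{n}\le\lambda\le1\qquad\text{and}\qquad M\ge c_0\,d_\lambda\log n,$$
*then*
$$\mathbb E\|\widehat f_{\lambda,M}-f_\rho\|^2\le c_1R^2\Big(\lambda^{2r}+\frac{d_\lambda}{n}+\frac{\lambda d_\lambda}{M}\Big).$$

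Assume (1) with $\gamma\in(0,1]$ and take $\lambda=n^{-1/(2r+\gamma)}$. Up to a factor of order $\log n$, the following numbers of features give the optimal rate $n^{-2r/(2r+\gamma)}$.

| Features | Law depends on $\rho$ | Number of features | For $r=\frac12$, $\gamma=\frac14$ |
|---|---|---|---|
| Any bounded features [2, Thm. 2] | no | $n^{\frac{1+\gamma(2r-1)}{2r+\gamma}}$ | $n^{4/5}$ |
| Leverage scores [2, Thm. 3] | yes | $n^{\frac{2r-1+\gamma}{2r+\gamma}}$ | $n^{1/5}$ |
| Rotation features | no | $n^{\frac{2r-1+\gamma}{2r+\gamma}}$ | $n^{1/5}$ |

A rotation feature costs $O(D\log^2n+\log^4n)$ operations, against $O(D)$ for a Fourier feature. The polynomial saving in $M$ is therefore also a saving in time.

**Comparison with other learning bounds.** Later analyses remove logarithms [4] or weaken the assumptions on the target and the noise [5]. The count for data-independent features in [5] is still the one in the first row. The smaller counts in [3, 6] use leverage scores. Defilippis, Loureiro and Misiakiewicz [7] find the exponent of the last row to be sharp for ridge regression, under a concentration assumption on the features and the data. Theorem 1 needs no such assumption, because we prove the required moment bounds.

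**Comparison with oblivious sketches.** Avron et al. [8] show that Fourier features can need order $1/\lambda$ samples for a spectral approximation. They, and Erdélyi, Musco and Musco [9], improve this by reweighting the frequencies when the dimension is low. Ahle et al. [10] treat high dimension by sketching the Taylor expansion of the kernel, at a cost polynomial in the radius of the data. Our feature count depends on neither dimension nor radius. Sample paths of the Gaussian process with covariance $K$ would also have good moments, but they are unbounded and have no finite description.

### 3.2 Refined Results: Compatibility under a fixed bound

**Theorem 2.** *Let $0<\lambda\le1/e$. Use rotation features of width $W$ and depth $k=\lceil\log^2(1/\lambda)\rceil$. For every $D$, every $\rho_X$ and every integer $p\ge1$,*
$$\mathbb E(\lambda\ell_\lambda)^p\le W^p(k+1)^{4^p}e^{p^4/2}\,(\lambda d_\lambda)^{\frac{p(W-1)}{W+p-2}} .$$
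*In particular, if (1) holds and $\gamma<\alpha<1$, then*
$$\pi(\ell_\lambda>\lambda^{-\alpha})\le\lambda^{a-o(1)},\qquad a=(W-1)\big(\sqrt{1-\gamma}-\sqrt{1-\alpha}\big)^2-(1-\alpha). \tag{2}$$
*The term $o(1)$ tends to zero as $\lambda\to0$, for fixed $W,Q,\gamma,\alpha$, uniformly in $D$ and $\rho_X$.*

So for any $\alpha>\gamma$, a constant width gives compatibility outside an event whose probability is any prescribed power of $\lambda$.

**Remark 1.** A constant width also reduces the number of features. For any fixed even $W$, the proof of Theorem 1 shows that the count in the last row of the table suffices after multiplication by $\lambda^{-2/W}$ and a power of $\log n$.

### 3.3 Lower bounds for all bounded feature maps

The exceptional event in Theorem 2 is forced by boundedness. In the next theorem the feature map is arbitrary, and it may depend on $\lambda$ and $D$.

**Theorem 3.** *Let $\kappa>1$ and $\eta>0$. There are $c,C,\lambda_0>0$, depending only on $\kappa$ and $\eta$, for which the following holds. Let $\lambda\le\lambda_0$ and $D\ge C\log(1/\lambda)$. For every $\kappa$-bounded feature map of the Gaussian kernel on $\mathbb R^D$, there is a distribution $\rho_X$, supported on a line, such that*
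$$\pi\big(\ell_\lambda\ge c/\lambda\big)\ \ge\ \lambda^{\kappa^2-1+\eta}.$$
*This distribution satisfies (1) for every $\gamma\in(0,1]$, with $Q$ depending only on $\kappa,\eta,\gamma$.*

The distribution has very small capacity, and yet the leverage reaches its largest possible order.

To compare Theorems 2 and 3, fix $0<\gamma<\alpha<1$. Call an exponent $a$ *achievable* if, for every $Q$, all sufficiently small $\lambda$ and every $D$, some $\kappa$-bounded feature map has $\pi(\ell_\lambda>\lambda^{-\alpha})\le\lambda^a$ for all $\rho_X$ satisfying (1). Let $a^*(\kappa,\gamma,\alpha)$ be the supremum of the achievable exponents.

**Corollary 1.** *If $\kappa^2$ is an even integer, then*
$$(\kappa^2-1)\big(\sqrt{1-\gamma}-\sqrt{1-\alpha}\big)^2-(1-\alpha)\ \le\ a^*(\kappa,\gamma,\alpha)\ \le\ \kappa^2-1 .$$
*Hence $a^*=\Theta(\kappa^2)$ as $\kappa\to\infty$ for fixed $\gamma<\alpha$, and*
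$$\lim_{\gamma\to0,\ \alpha\to1}a^*(\kappa,\gamma,\alpha)=\kappa^2-1 .$$

Theorem 3 has two further consequences. First, let $L_M=M^{-1}\sum_j\psi_{\omega_j}\otimes\psi_{\omega_j}$. The spectral bound $L_M\preceq2L_\lambda$ implies $\ell_\lambda(\omega_1)\le2M$. To guarantee this bound with failure probability below $\lambda^{\kappa^2-1+\eta}$, every $\kappa$-bounded feature map needs $M\ge c/(2\lambda)$.

Second, Markov's inequality gives $\pi(\ell_\lambda\ge c/\lambda)\le\lambda\mathcal N(\lambda)/c$. This contradicts Theorem 3 if $\kappa^2<2$ and $\eta,\gamma$ are small. So the sup-norm $\sqrt2$ of Fourier features is the smallest possible as $D\to\infty$.

**Remark 2.** Theorem 3 bounds the failure probability of compatibility. It is not a lower bound on the excess risk.

For other kernels, boundedness can limit the excess risk itself.

**Proposition 1.** *Let $K(x,x')=\langle x,x'\rangle/D$ on $\{\pm1\}^D$, with $D\ge2$, and let $r\in[1/2,1]$. For every $\kappa$-bounded feature map there is a noiseless problem with $\mathcal N\le2$, $f_\rho=L^rg$ and $\|g\|=1$, such that*
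$$\mathbb E\|\widehat f_{\lambda,M}-f_\rho\|^2\ge\tfrac14D^{-2r}\qquad\text{whenever}\quad M\le\frac{\lambda D^2}{4\kappa^2}.$$

Taking $D$ of order $1/\lambda$, ridge regression with parameter $\lambda$ needs order $1/(\kappa^2\lambda)$ features to reach error $O(\lambda^{2r})$. This is the count of [2, Thm. 2] at $\gamma=0$, up to the logarithm. So Theorem 1 does not extend to all kernels.

**Related ideas.** The least sup-norm of functions with a given Gram matrix is studied in [11, 12], without a compatibility requirement. Obtaining bounded trigonometric polynomials with many frequencies from products of unitary matrices is the idea of the Rudin–Shapiro construction [13]. Similar products occur in quantum data encodings [14]. Random rotations of coordinate pairs are used for dimension reduction in [15].

**Steps of the proof.** A rotation feature combines $2^k$ Fourier features with correlated Gaussian frequencies. In the expansion of its moments, the terms in which two frequencies have correlation above $1/(W-1)$ nearly cancel. A Gaussian Hölder inequality bounds the other terms. For the lower bound, we follow an arbitrary feature along its own gradient. Since it is bounded, Bernstein's inequality forces it to oscillate. A change of measure shows that this oscillation is visible on a fixed line with the stated probability.

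## 4 Conclusion

For the Gaussian kernel, the benefit of problem dependent sampling is available without any knowledge of the problem. The sup-norm of the features sets the confidence with which compatibility can hold, and the limiting exponent is $\kappa^2-1$. We have not determined $a^*$ exactly for intermediate $\gamma$ and $\alpha$. We also do not know whether the factor $\lambda^{-2/W}$ in Remark 1 is necessary for all $\sqrt W$-bounded feature maps.

# Supplementary Materials

Appendix A contains the proofs. Appendix B states the three published inequalities that they use.

## A Proofs

### A.1 Rotation features and their Fourier expansion

Put $\theta=1/(W-1)$. Two given coordinates are paired with probability $\theta$, and the orientations of the pairs are independent fair signs. Therefore
$$\mathbb EJ=0,\qquad \mathbb E\,J_{ij}J_{lm}=\theta(\delta_{il}\delta_{jm}-\delta_{im}\delta_{jl}). \tag{3}$$
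Let $v_0(x)=e_1$ and $v_j(x)=e^{\langle z_j,x\rangle J_j}v_{j-1}(x)$. These are unit vectors. With $t=\langle z_j,x'-x\rangle$, we have
$$\langle v_j(x),v_j(x')\rangle=\cos t\,\langle v_{j-1}(x),v_{j-1}(x')\rangle+\sin t\,\langle v_{j-1}(x),J_jv_{j-1}(x')\rangle. \tag{4}$$

**Lemma 1.** *Rotation features are a $\sqrt W$-bounded feature map for $K$.*

*Proof.* Boundedness follows from $\psi=\sqrt W\langle u,v_k\rangle$. By (3) and (4),
$$\mathbb E\psi(x)\psi(x')=\mathbb E\langle v_k(x),v_k(x')\rangle=\big(\mathbb E\cos\langle z_1,x-x'\rangle\big)^k=K(x,x').\qquad\square$$

In Sections A.1 and A.2, $A$ is an operator from $L^2(\rho_X)$ to a real Hilbert space, and $\epsilon\in(0,1]$ is a number, such that
$$\|A\|\le1,\qquad \operatorname{Tr}(ALA^*)\le\epsilon,\qquad k\ge\log^2(1/\epsilon). \tag{5}$$
Extend $A$ complex-linearly, and extend $B(f,f')=\langle Af,Af'\rangle$ complex-bilinearly. Let $\mathrm e_\xi(x)=e^{i\langle\xi,x\rangle}$ and $h(\xi)=\|A\mathrm e_\xi\|$. Then $h\le1$ and $|B(\mathrm e_\xi,\mathrm e_{\xi'})|\le h(\xi)h(\xi')$. For standard Gaussian $\xi$, we have $\mathbb Eh(\xi)^2=\operatorname{Tr}(ALA^*)\le\epsilon$.

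Fix $p$. For a sequence $\mathbf s=(s_1,\dots,s_k)$ of vectors in $\{\pm1\}^{2p}$, define
$$\xi_a=\sum_{j=1}^ks_j(a)z_j\quad(1\le a\le 2p),\qquad \Gamma(\mathbf s)=\frac1k\sum_{j=1}^ks_js_j^\top .$$
Each $\xi_a$ is standard Gaussian, and their joint covariance is $\Gamma\otimes I_D$. Hence
$$G(\Gamma)=\mathbb E\prod_{l=1}^pB(\mathrm e_{\xi_{2l-1}},\mathrm e_{\xi_{2l}})$$
depends only on $\Gamma$. For $q\ge2$ we have $\mathbb Eh^q\le\epsilon$. Proposition 2 then gives
$$\Gamma\preceq qI,\quad q\ge2\qquad\Longrightarrow\qquad |G(\Gamma)|\le\epsilon^{2p/q}. \tag{6}$$

Suppose that constants $c(\mathbf s)$ satisfy
$$\mathbb E_{u,J_1,\dots,J_k}\prod_{a=1}^{2p}\psi(x_a)=\sum_{\mathbf s}c(\mathbf s)\prod_{a=1}^{2p}\mathrm e_{\xi_a}(x_a) \tag{7}$$
for all $x_a$ and $z_j$. Applying $B^{\otimes p}$ to both sides and averaging over the $z_j$ gives
$$\mathbb E\|A\psi_\omega\|^{2p}=\sum_{\mathbf s}c(\mathbf s)\,G(\Gamma(\mathbf s)). \tag{8}$$

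### A.2 Moment estimates

**Lemma 2.** *Let $\Gamma$ be a positive semidefinite $m\times m$ matrix with unit diagonal. If its off-diagonal entries are at most $\vartheta\in[0,1]$, then $\Gamma\preceq(2+(m-2)\vartheta)I$.*

*Proof.* Write a real vector as $x=x_+-x_-$, where $x_\pm\ge0$ are supported on complementary sets of sizes $m_\pm$. Then $x_\pm^\top\Gamma x_\pm\le(1+(m_\pm-1)\vartheta)\|x_\pm\|^2$. Apply the triangle inequality for the seminorm $(x^\top\Gamma x)^{1/2}$, and then Cauchy–Schwarz. $\square$

**Lemma 3 (all moments).** *Under (5), for every integer $p\ge1$,*
$$\mathbb E\|A\psi_\omega\|^{2p}\le W^p(k+1)^{4^p}e^{p^4/2}\,\epsilon^{\frac{p}{1+(p-1)\theta}} .$$

*Proof.* The matrices $\Pi_{\pm1}=(I\mp iJ)/2$ are complementary orthogonal projections on $\mathbb C^W$, and $e^{tJ}=e^{it}\Pi_1+e^{-it}\Pi_{-1}$. For $s\in\{\pm1\}^{2p}$, set
$$P_s=\mathbb E\bigotimes_{a=1}^{2p}\Pi_{s(a)} .$$
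These matrices are positive semidefinite and sum to the identity. Since the layers are independent, (7) holds with
$$c(\mathbf s)=W^p\,(\mathbb Eu^{\otimes2p})^\top P_{s_k}\cdots P_{s_1}e_1^{\otimes2p}.$$

The *type* $\nu$ of $\mathbf s$ records how often each sign vector occurs in it. There are at most $(k+1)^{4^p}$ types, and $\Gamma=\Gamma_\nu$ depends only on the type. Let $T_\nu$ be the sum of $P_{s_k}\cdots P_{s_1}$ over the sequences of type $\nu$. By (8),
$$\mathbb E\|A\psi_\omega\|^{2p}\le W^p\sum_\nu\|T_\nu\|\,|G(\Gamma_\nu)|. \tag{9}$$

The matrix $T_\nu$ is the coefficient of $\prod_s\zeta_s^{\nu_s}$ in the polynomial $(\sum_s\zeta_sP_s)^k$. Positivity and Cauchy–Schwarz give $\|\sum_s\zeta_sP_s\|\le\|\sum_s|\zeta_s|P_s\|$ for complex $\zeta_s$.

Fix $a\ne b$ and $t\ge0$. Apply Cauchy's coefficient estimate on the torus
$$|\zeta_s|=e^{t\,s(a)s(b)}=\cosh t+s(a)s(b)\sinh t .$$
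It gives
$$\|T_\nu\|\le e^{-tk(\Gamma_\nu)_{ab}}\,\big\|(\cosh t)I+(\sinh t)\Omega\big\|^k,\qquad \Omega=\sum_ss(a)s(b)P_s .$$
The matrix $\Omega$ is $-\mathbb E\,J\otimes J$, acting on tensor factors $a$ and $b$. Identify these two factors with $W\times W$ matrices. By (3), $\Omega$ is then the map $X\mapsto\theta(X^\top-(\operatorname{Tr}X)I)$. Transposition has norm one, and $X\mapsto(\operatorname{Tr}X)I$ is positive semidefinite. Hence $\Omega\preceq\theta I$.

The matrix inside the norm is positive semidefinite. Its norm is therefore at most $\cosh t+\theta\sinh t$, which is at most $e^{\theta t+t^2/2}$ by Hoeffding's lemma. Optimizing over $a,b,t$ yields
$$\|T_\nu\|\le e^{-k\delta^2/2},\qquad \delta=\max_{a\ne b}\big((\Gamma_\nu)_{ab}-\theta\big)_+ .$$

By Lemma 2 with $\vartheta=\theta+\delta$, and by (6),
$$|G(\Gamma_\nu)|\le\epsilon^{\frac{p}{1+(p-1)(\theta+\delta)}}\le\epsilon^{\frac p{1+(p-1)\theta}}\,e^{p^2\delta\log(1/\epsilon)} .$$
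Finally, $p^2\delta\log(1/\epsilon)-k\delta^2/2\le p^4\log^2(1/\epsilon)/(2k)\le p^4/2$. Insert these bounds in (9). $\square$

When the width exceeds the depth, the factors involving $W$ and $k$ can be removed from the fourth moment.

**Lemma 4 (fourth moment).** *Under (5), if $W>k$, then $\mathbb E\|A\psi_\omega\|^4\le600\,\epsilon^2$.*

*Proof.* Take $p=2$ and write $g^j_{ab}=\langle v_j(x_a),v_j(x_b)\rangle$. Averaging over $u$ gives
$$\mathbb E_u\prod_{a=1}^4\psi(x_a)=\frac W{W+2}\big(g^k_{12}g^k_{34}+g^k_{13}g^k_{24}+g^k_{14}g^k_{23}\big).$$
Consider a pairing $\{ab,cd\}$ of $\{1,2,3,4\}$. Put $t=\langle z_j,x_b-x_a\rangle$ and $t'=\langle z_j,x_d-x_c\rangle$. By (3) and (4),
$$\mathbb E_{J_j}\,g^j_{ab}g^j_{cd}=\cos t\cos t'\,g^{j-1}_{ab}g^{j-1}_{cd}+\theta\sin t\sin t'\,\big(g^{j-1}_{ac}g^{j-1}_{bd}-g^{j-1}_{ad}g^{j-1}_{bc}\big).$$
Call $s\in\{\pm1\}^4$ *adapted* to the pairing if $s(a)=-s(b)$ and $s(c)=-s(d)$. Both $\cos t\cos t'$ and $\sin t\sin t'$ are sums of the terms $\pm\frac14\exp(i\sum_ls(l)\langle z_j,x_l\rangle)$ over the four adapted vectors.

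Iterate from $j=k$ down to $j=1$, and use $g^0_{ab}=1$. This gives an expansion (7) with
$$|c(\mathbf s)|\le3(1+2\theta)^k\,\mathsf P(\mathbf s)\le3e^2\,\mathsf P(\mathbf s).$$
Here $\mathsf P$ is the law of the following process. Start from a uniformly random pairing. At each step, draw $s_j$ uniformly among the adapted vectors. Then move to each of the two other pairings with probability $\theta/(1+2\theta)$, and otherwise stay.

Up to sign, there are three vectors in $\{\pm1\}^4$ with zero sum, and they are orthogonal. Let $f_1,f_2,f_3$ be the fractions of steps at which they occur, and let $f=\max\{1/2,f_1,f_2,f_3\}$. Then $\Gamma\preceq4fI$. By (6) and the inequality $1/f\ge4-4f$,
$$|G(\Gamma)|\le\epsilon^{1/f}\le\epsilon^2\Big(1+\sum_{l=1}^3e^{4(f_l-1/2)\log(1/\epsilon)}\Big).$$
At each step, each of the three vectors has conditional probability $0$ or $1/2$. Thus $\mathbb E_{\mathsf P}\,e^{t(f_l-1/2)}\le e^{t^2/(8k)}$ for $t\ge0$. By (5) and (8), the fourth moment is at most $3e^2(1+3e^2)\epsilon^2\le600\,\epsilon^2$. $\square$

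### A.3 Proof of the upper bounds

**Proof of Theorem 2.** Apply Lemma 3 with $A=\sqrt\lambda\,L_\lambda^{-1/2}$ and $\epsilon=\lambda d_\lambda\in[\lambda,1]$. This gives the moment bound.

Under (1), Markov's inequality gives (2) with $a$ replaced by
$$(1-\gamma)\frac{p(W-1)}{W-1+p}-(1-\alpha)p .$$
Over real $p>0$, the maximum of this expression is $(W-1)(\sqrt{1-\gamma}-\sqrt{1-\alpha})^2$. Rounding the maximizer up to an integer loses at most $1-\alpha$. $\square$

**Proof of Theorem 1 and Remark 1.** Write $d=d_\lambda$ and $f=f_\rho$. We apply Lemma 4 to two operators:

- $A=\sqrt\lambda L_\lambda^{-1/2}$, with $\epsilon=\lambda d$;
- $A=\langle\varphi,\cdot\rangle$ for a unit vector $\varphi$, with $\epsilon=\max\{\lambda,\langle\varphi,L\varphi\rangle\}$.

Cauchy–Schwarz and homogeneity then give
$$\mathbb E\big[\ell_\lambda(\omega)\langle\varphi,\psi_\omega\rangle^2\big]\le Vd\,\langle\varphi,L_\lambda\varphi\rangle\qquad\text{for all }\varphi, \tag{10}$$
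with $V=600$. For arbitrary even $W$, Lemma 3 gives (10) with $V=e^8W^2(k+1)^{16}\lambda^{-2/W}$.

We assume (10), $M\ge CVd\log n$ and $n\lambda\ge CW\log n$, for a large absolute constant $C$. We show that the expected excess risk is at most a constant times $R^2(\lambda^{2r}+d/n+V\lambda d/M)$. Both statements follow.

*Sampling the features.* Let $L'=\mathbb E[\mathbf 1\{\ell_\lambda\le4Vd\}\,\psi_\omega\otimes\psi_\omega]$. By (10), $L-L'\preceq\frac14L_\lambda$, so $L'_\lambda\succeq\frac34L_\lambda$. The truncated features have leverage at most $16Vd/3$ with respect to $L'$. Their empirical covariance is dominated by $L_M$. By Proposition 3, the event
$$E_1=\{L_{M,\lambda}\succeq\tfrac38L_\lambda\}$$
has probability at least $1-n^{-2}$.

*Bias.* Let $f_M=L_ML_{M,\lambda}^{-1}f$ and $\varphi=L_\lambda^{-1}f$. The source condition gives $\lambda\|\varphi\|\le R\lambda^r$ and $\langle\varphi,L_\lambda\varphi\rangle\le R^2$. The resolvent identity gives
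$$f-f_M=\lambda\varphi+\lambda L_{M,\lambda}^{-1}(L-L_M)\varphi .$$
By independence and (10), $\mathbb E\|L_\lambda^{-1/2}(L-L_M)\varphi\|^2\le VdR^2/M$. On $E_1$, we have $\|\lambda L_{M,\lambda}^{-1}L_\lambda^{1/2}\|^2\le3\lambda$. Therefore
$$\mathbb E\big[\mathbf 1_{E_1}\|f-f_M\|^2\big]\le2R^2\lambda^{2r}+6R^2V\lambda d/M. \tag{11}$$

*Sampling the data.* Condition on the features. Let $Sw=\phi^\top w$, let $\Sigma=S^*S$, and let $\widehat\Sigma$ be the empirical version of $\Sigma$. Since $\|\phi(x)\|^2\le W$, Proposition 3 shows that $E_2=\{\widehat\Sigma_\lambda\succeq\frac12\Sigma_\lambda\}$ has probability at least $1-n^{-2}$.

Put $w_0=\Sigma_\lambda^{-1}S^*f$, so that $Sw_0=f_M$. Then $\widehat w-w_0=\widehat\Sigma_\lambda^{-1}\Delta$, where
$$\Delta=\frac1n\sum_i\phi(x_i)\big(y_i-f_M(x_i)\big)-\lambda w_0$$
has mean zero. On $E_2$, we have $\|\widehat f_{\lambda,M}-f_M\|\le2\|\Sigma_\lambda^{-1/2}\Delta\|$. Using $(y-f_M)^2\le8+2(f-f_M)^2$, the expectation over the data satisfies
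$$\mathbb E\|\Sigma_\lambda^{-1/2}\Delta\|^2\le\frac8n\operatorname{Tr}(L_{M,\lambda}^{-1}L_M)+\frac{2W}{n\lambda}\|f-f_M\|^2 .$$
On $E_1$, the trace is at most $\frac83\operatorname{Tr}(L_\lambda^{-1}L_M)$, whose mean is $\frac83\mathcal N(\lambda)$. Together with (11), this gives the claimed bound on $E_1\cap E_2$.

Finally, $\|\widehat w\|^2\le1/\lambda$ always holds, so the excess risk is at most $2W/\lambda+2\le4n$. The complement of $E_1\cap E_2$ thus contributes at most $8/n$. $\square$

### A.4 Proof of the lower bounds

**Proof of Theorem 3.** Choose $0<\tau<\tau'<(\kappa^2-1)^{-1/2}$ and $\beta>1$ such that
$$\beta^2/\tau^2<\kappa^2-1+\eta .$$
Fix a real even Schwartz function $\chi$ whose Fourier transform $\int e^{-its}\chi(s)\,ds$ equals $1$ on $[-\tau,\tau]$ and vanishes outside $[-\tau',\tau']$. Constants below depend only on $\kappa$ and $\eta$, unless indicated otherwise.

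*Step 1: the feature along its gradient.* Let $\xi$ and $\zeta$ be standard Gaussian vectors in $\mathbb R^D$, independent of $\omega$. Put $Z=\|\xi\|^2/D$. By Jensen's inequality, $\mathbb EZ^j\le2^jj!$.

The random variables $\psi(x)$ and $e^{i\langle\xi,x\rangle}$ have the same Gram kernel. So $\psi(x)\mapsto e^{i\langle\xi,x\rangle}$ extends to a linear isometry between their closed spans in $L^2$. It sends the smoothed field
$$\psi^{(t)}(x)=\mathbb E_\zeta\,\psi(x+t\zeta/\sqrt D)$$
to $e^{-t^2Z/2}e^{i\langle\xi,x\rangle}$. Hence both fields have mean-square derivatives of all orders. In Hilbert–Schmidt norm,
$$\mathbb E\|\nabla^j\psi(0)\|^2=D^j\,\mathbb EZ^j,\qquad \mathbb E\|\nabla^j(\psi-\psi^{(t)})(0)\|^2\le\tfrac14t^4D^j\,\mathbb EZ^{j+2}. \tag{12}$$
By the isometry, their Taylor series converge to them in mean square at each point. By (12), the series also converge almost surely, uniformly on bounded sets. Since the fields are continuous, they almost surely equal their Taylor series everywhere.

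Let $v=v(\omega)$ be the unit vector in the direction of $\nabla\psi(0)$, or a fixed unit vector if the gradient vanishes. Set
$$F(s)=\psi(sv/\sqrt D).$$
Then $|F|\le\kappa$ and $\mathbb EF(0)^2=\mathbb EF'(0)^2=1$. For any tensor $T$ we have $|\langle T,v^{\otimes j}\rangle|\le\|T\|$. So (12) and Minkowski's inequality give
$$\mathbb E\sup_{|s|\le1}F''(s)^2\le C,\qquad \mathbb E\big|\psi^{(t)}(sv/\sqrt D)-F(s)\big|\le t^2H(s). \tag{13}$$
Here $H(s)=\sum_j|s|^j\sqrt{2^{j}(j+2)!}/j!$ is finite and does not depend on $D$.

*Step 2: $F$ has frequencies above $\tau$.* Let
$$Y=F'(0)^2+\tau'^2F(0)^2-\tau'^2\kappa^2 .$$
Its mean is $y_0=1-\tau'^2(\kappa^2-1)>0$.

Put $U=\sup_{|s|\le1}|F''(s)|$. Taylor's formula gives $|F'(0)|\le\kappa/s+sU/2$ for $0<s\le1$. Taking $s^2=\kappa/(\kappa+U)$ shows that $F'(0)^2\le\frac94\kappa(\kappa+U)$. By (13), $\mathbb EY^2$ is bounded by a constant. Cauchy–Schwarz gives $\mathbb P(Y\ge y_0/2)\ge y_0^2/(4\mathbb EY^2)$. Applying Markov's inequality to $U$, we find constants $U_0,p_0>0$ with
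$$\mathbb P(Y\ge y_0/2,\ U\le U_0)\ge p_0 .$$

We claim that there are constants $S,c'>0$ such that every smooth real function with $|F|\le\kappa$, $Y\ge y_0/2$ and $U\le U_0$ satisfies
$$\int_{-S}^S|F-\chi*F|\ge c'.$$
Otherwise there are such functions $F_m$ with $F_m-\chi*F_m\to0$ in $L^1_{\rm loc}$. A subsequence converges weak-* in $L^\infty$, and also in $C^1[-1,1]$ by Arzelà–Ascoli. The limit satisfies $F_\infty=\chi*F_\infty$ and $|F_\infty|\le\kappa$. It is therefore entire of exponential type at most $\tau'$. It also has $Y\ge y_0/2$, which contradicts Proposition 4. This proves the claim.

By Fubini's theorem, there is a deterministic $s_0\in[-S,S]$ such that the signed measure
$$\nu=\frac{\delta_{s_0}-\chi(s_0-s)\,ds}{1+\|\chi\|_1}$$
satisfies
$$\mathbb E\Big|\int F\,d\nu\Big|\ge4c_2 \tag{14}$$
for a constant $c_2>0$. The measure $|\nu|$ is a probability measure, and each of its moments is bounded uniformly in $s_0$. Moreover, $\widehat\nu=0$ on $[-\tau,\tau]$.

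*Step 3: transfer to a fixed line.* Let $b=(\beta/\tau)\sqrt{2\log(1/\lambda)}$, and define
$$X(\omega,\zeta)=\int\psi\Big(\frac{s\zeta}{b\sqrt D},\omega\Big)\,d\nu(s).$$
Shifting $\zeta$ by $bv$ gives
$$\mathbb E_\zeta X(\omega,\zeta+bv)=\int\psi^{(s/b)}(sv/\sqrt D)\,d\nu(s).$$
By (13), the $L^1(\pi)$ distance between this quantity and $\int F\,d\nu$ is at most
$$\int\min\{2\kappa,\ s^2H(s)/b^2\}\,d|\nu|(s).$$
This tends to zero as $b\to\infty$, uniformly in $s_0$. So for $\lambda_0$ small, (14) gives $\mathbb E|X(\omega,\zeta+bv)|\ge2c_2$. Since $|X|\le\kappa$,
$$\mathbb P\big(|X(\omega,\zeta+bv)|\ge c_2\big)\ge c_2/\kappa .$$

Choose the constant $C$ in the theorem so that $b\le(\beta-1)\sqrt D/2$. Then $\mathbb P(\|\zeta+bv\|>\beta\sqrt D)\le c_2/(4\kappa)$ once $D$ is large, which holds when $\lambda_0$ is small. Also $\langle\zeta,v\rangle$ is standard Gaussian, so $\mathbb P(\langle\zeta,v\rangle>C_2)\le c_2/(4\kappa)$ for a constant $C_2$.

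Let $\mathcal A=\{(\omega,\zeta):|X(\omega,\zeta)|\ge c_2,\ \|\zeta\|\le\beta\sqrt D\}$. For each fixed $\omega$, the Gaussian change of variables $\zeta\mapsto\zeta+bv$ gives
$$\mathbb P(\mathcal A)=\mathbb E\Big[\mathbf 1_{\mathcal A}(\omega,\zeta+bv)\,e^{-b\langle\zeta,v\rangle-b^2/2}\Big]\ge\frac{c_2}{2\kappa}\,e^{-C_2b}\,\lambda^{\beta^2/\tau^2}.$$
For $\lambda_0$ small, this exceeds $\lambda^{\kappa^2-1+\eta}$. Hence there is a fixed $\zeta\neq0$ with $\|\zeta\|\le\beta\sqrt D$ and
$$\pi\big(|X(\cdot,\zeta)|\ge c_2\big)\ge\lambda^{\kappa^2-1+\eta}. \tag{15}$$

*Step 4: the distribution.* Let $\rho_X$ be the image of $|\nu|$ under $s\mapsto s\zeta/(b\sqrt D)$. Let $\varphi$ be the sign $d\nu/d|\nu|$, viewed as a function on this line. Then $\|\varphi\|=1$ and $X=\langle\varphi,\psi_\omega\rangle$. Since $|\widehat\nu|\le1$ and $\widehat\nu$ vanishes on $[-\tau,\tau]$,
$$\langle\varphi,L\varphi\rangle=\mathbb E\Big|\widehat\nu\Big(\frac{\langle\xi,\zeta\rangle}{b\sqrt D}\Big)\Big|^2\le e^{-\tau^2b^2/(2\beta^2)}=\lambda .$$
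By Cauchy–Schwarz, $X^2\le\langle\varphi,L_\lambda\varphi\rangle\,\ell_\lambda\le2\lambda\ell_\lambda$. So (15) proves the leverage bound with $c=c_2^2/2$.

It remains to check (1). Let $x$ be the arc length coordinate on the line. For $b\ge\beta$ we have $|x|\le|s|$, so each moment of $x$ is bounded by a constant. On the line,
$$L=\sum_{j\ge0}\varphi_j\otimes\varphi_j,\qquad \varphi_j(x)=e^{-x^2/2}x^j/\sqrt{j!}.$$
The sum $\sum_{j\ge m}\|\varphi_j\|^2$ is the probability that a Poisson variable with random mean $x^2$ is at least $m$. By Markov's inequality it is at most $C_qm^{-q}$, for every integer $q\ge1$. Hence
$$\mathcal N(t)\le m+C_qm^{-q}/t .$$
For $t\le1$, take $m=\lceil t^{-\gamma}\rceil$ and $q\ge1/\gamma$. For $t>1$, use $\mathcal N(t)\le1/t$. $\square$

**Proof of Corollary 1.** The first inequality is (2) with $W=\kappa^2$. The second follows from Theorem 3, because $c/\lambda>\lambda^{-\alpha}$ for small $\lambda$ and $\eta$ is arbitrary. $\square$

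**Proof of Proposition 1.** If a function $\varphi$ on the cube is orthogonal to all linear functions, then $\mathbb E(\sum_x\varphi(x)\psi_\omega(x))^2=0$. So almost surely $\psi_\omega(x)=\langle a(\omega),x\rangle$, with $\|a(\omega)\|_1\le\kappa$. Some coordinate $j$ therefore has $\mathbb E|a_j|\le\kappa/D$.

Let $x_j$ be a fair sign, and let all other coordinates equal a second, independent fair sign. Then $L$ has rank two, and $x_j$ is an eigenfunction with eigenvalue $1/D$. Put $y=f_\rho(x)=D^{-r}x_j$.

Comparing the ridge objective with its value at zero gives $\|\widehat w\|\le D^{-r}\lambda^{-1/2}$. Hence
$$\mathbb E|\langle\widehat f_{\lambda,M},x_j\rangle|\le\frac{D^{-r}}{\sqrt{\lambda M}}\,\mathbb E\sum_{i=1}^M|a_j(\omega_i)|\le D^{-r}\,\frac\kappa D\sqrt{\frac M\lambda}\le\frac{D^{-r}}2 .$$
Since $\langle f_\rho,x_j\rangle=D^{-r}$, Jensen's inequality gives the claim. $\square$

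## B Known Inequalities

**Proposition 2 (Gaussian Hölder inequality [16, Thm. 1]).** *Let $\xi_1,\dots,\xi_m$ be jointly Gaussian, each a standard vector in $\mathbb R^D$. Suppose their joint covariance is at most $qI$. Then, for nonnegative measurable $h$,*
$$\mathbb E\prod_{a=1}^mh(\xi_a)\le\big(\mathbb Eh(\xi_1)^q\big)^{m/q}.$$

**Proposition 3 (covariance concentration, from [2, Prop. 6]).** *Let $n\ge3$, $\lambda\in[1/n,1]$ and $B\ge1$. Let $v$ be a random vector in a separable Hilbert space, with $T=\mathbb E\,v\otimes v$ and $\operatorname{Tr}T\le n$. Suppose $\|T_\lambda^{-1/2}v\|^2\le B$ almost surely. Let $\widehat T$ be the average of at least $CB\log n$ independent copies of $v\otimes v$, for an absolute constant $C$. Then $\widehat T_\lambda\succeq\frac12T_\lambda$ with probability at least $1-n^{-2}$.*

The statement in [2] assumes $\lambda\le\|T\|$. To remove this assumption, append an independent fair sign to $v$ as an extra coordinate. This replaces $T$ by $T\oplus1$ and $B$ by at most $B+1$.

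**Proposition 4 (Bernstein's inequality in the form of [17]).** *Let $F$ be entire of exponential type at most $\tau$. Suppose $F$ is real and bounded by $\kappa$ on $\mathbb R$. Then $F'(s)^2+\tau^2F(s)^2\le\tau^2\kappa^2$ for all real $s$.*
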